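\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,centering,scale=0.72]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{Multivariate heavy-tailed models with an exact\\ square-root formula for Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square-root (variance-covariance) formula for the Value-at-Risk of linear portfolios is exact for centered elliptical laws, whose marginals all have the same shape. We show that it can be exact, for all portfolios and all levels above $1/2$, also when the marginals have different tail indices. For Student's $t$ marginals with $\nu_1\leq\cdots\leq\nu_d$ degrees of freedom, and zero correlation parameters between marginals of different degrees of freedom, such a joint law exists if and only if $\sum_j(1-\nu_1/\nu_j)\leq 1+\nu_1$. The same inequality on the tail indices is necessary for all symmetric regularly varying marginals and all nonsingular correlation matrices, even if the formula is only required to hold as the level tends to one, uniformly over portfolios. For general nonsingular correlation matrices we give an existence criterion and an explicit sufficient condition, find all compatible tail indices in dimension three, and prove existence for $t$ marginals, or stable marginals of index between one and two, whose indices are close enough. The laws we construct are tail dependent.
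\end{abstract}

\section{Introduction}
The aim of this paper is to find out when risk factors with different tail indices can have a joint law under which the variance-covariance formula for Value-at-Risk is exactly right.

We first recall the formula. Let $X$ be a vector of $d\geq2$ risk factors with symmetric marginals, let $\ip{w}{X}$ be the loss of a linear portfolio, and let $\VaR_\beta(L)=\inf\{x:\P(L\leq x)\geq\beta\}$. Given a correlation matrix $Q$, the \emph{square-root formula} reads
\begin{equation}\label{eq:sqrt}
\VaR_\beta(\ip{w}{X})=\Big(\sum_{i,j=1}^d Q_{ij}\,w_iw_j\VaR_\beta(X_i)\VaR_\beta(X_j)\Big)^{1/2}.
\end{equation}
We call it \emph{exact} if it holds for all $w\in\R^d$ and all $\beta\in\,]1/2,1[$. This is the case for centered elliptical laws (see \cite{EMS,MFE}), which are the usual justification for its use, for instance in Solvency~II. Its behavior for other laws is discussed in \cite{Fil,PS,Fund}.

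The marginals of an elliptical law coincide up to scale. To allow each risk factor its own tail index, Marinelli, d'Addona and Rachev \cite{MDR} study four families of laws with stable or Student's $t$ marginals, two of which have tail dependence. The grouped $t$ laws of \cite{Daul} serve a similar purpose. In these models one gives up \eqref{eq:sqrt}, and VaR is obtained by simulation (for asymptotic results with unequal tails, see \cite{Chen}). One may ask whether this is unavoidable. If the marginals do coincide up to scale, exactness of \eqref{eq:sqrt} forces the law to be elliptical, by the Cram\'er--Wold theorem. The same fact is known as the characterization of elliptical laws by their concentric and homothetic ellipsoids of halfspace depth \cite{NSW}. We have not found in the literature a non-elliptical law for which \eqref{eq:sqrt} is exact.

We show that such laws exist, and that the tail indices $\alpha_1,\ldots,\alpha_d$ they can have are precisely those with
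\begin{equation}\label{eq:budget}
\sum_{j=1}^d\Big(1-\frac{\alpha_{\min}}{\alpha_j}\Big)\leq1+\alpha_{\min},
\qquad \alpha_{\min}:=\min_j\alpha_j.
\end{equation}
In \S\ref{sec:qe} we characterize the laws whose squared VaR is a positive definite quadratic form at every level above $1/2$, and we show that \eqref{eq:sqrt} and regularly varying tails imply tail dependence. In \S\ref{sec:nec} we prove that \eqref{eq:budget} is necessary for every nonsingular $Q$, even if \eqref{eq:sqrt} only holds as $\beta\to1$, uniformly in $w$. In \S\ref{sec:t} we prove that it is sufficient for prescribed $t$ marginals, when $Q_{ij}=0$ for $\alpha_i\neq\alpha_j$. For example, with $Q=I$, one $t_3$ factor can be combined with eight $t_6$ factors, but not with nine. General matrices $Q$ are treated in \S\ref{sec:corr}. There we construct a model with explicit marginals under a matrix inequality, determine all compatible pairs of $Q$ and tail indices for $d=3$, and obtain models with $t$ marginals, or stable marginals of index in $]1,2[$, when the indices are sufficiently close to a common value.

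\medskip

Let us fix some notation. Correlation matrices are nonsingular, and inequalities between symmetric matrices refer to their quadratic forms. Marginals are symmetric, and we assume that
\[
v_i(u):=\VaR_{1-u/2}(X_i)>0,\qquad u\in\,]0,1[.
\]
We say that $X_i$ has tail index $\alpha_i\in\,]0,\infty[$ if $\P(|X_i|>x)$ is regularly varying with index $-\alpha_i$. In that case $v_i$ is regularly varying at zero with index $-b_i$, where $b_i:=1/\alpha_i$. We set
\[
D_u=\diag(v_i(u)),\qquad B=\diag(b_1,\ldots,b_d),\qquad b_0=1+b_1+\cdots+b_d,\qquad m=\frac{d-1}{2}.
\]
Then \eqref{eq:budget} says that $(d-1)b_i\leq b_0$ for $i=1,\ldots,d$. The variables $N\sim N(0,1)$, $Z\sim N(0,I)$, $G\sim N(0,Q)$, the uniform variable $U$ on $]0,1[$ and the symmetric sign $\varepsilon$ are independent of each other and of $X$. We write $f^\leftarrow$ for the inverse of $f$.

A function on $]0,\infty[$ is completely monotone if it is the (finite) Laplace transform of a measure on $[0,\infty[$. A Bernstein function is a nonnegative function with completely monotone derivative. Products and finite pointwise limits of completely monotone functions are completely monotone, and so is $e^{-f}$ for every Bernstein function $f$ (see \cite[Chapters 1 and 3]{SSV}).

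\section{Quantile-elliptical risk factors}\label{sec:qe}
\subsection{Description of the model}
A \emph{profile} is a right-continuous, non-increasing map $u\mapsto\Sigma_u$ from $]0,1[$ to the positive definite $d\times d$ matrices. We call $X$ \emph{quantile-elliptical} with profile $\Sigma$ if
\[
\VaR_{1-u/2}(\ip{w}{X})=\ip{\Sigma_uw}{w}^{1/2}\qquad\forall w\in\R^d,\ u\in\,]0,1[,
\]
and we call a profile \emph{realizable} if there is such an $X$. Thus \eqref{eq:sqrt} is exact if and only if $X$ is quantile-elliptical with profile $D_uQD_u$. Elliptical laws correspond to profiles that consist of multiples of one matrix.

\begin{lemma}\label{lem:id}
A random vector $X$ is quantile-elliptical with profile $\Sigma$ if and only if $X\eqd-X$ and
\begin{equation}\label{eq:id}
NX\eqd\Sigma_U^{1/2}Z.
\end{equation}
The profile determines the law of $X$.
\end{lemma}
\begin{proof}
The $(1-u/2)$-quantile of $\varepsilon\ip{\Sigma_Uw}{w}^{1/2}$ is $\ip{\Sigma_uw}{w}^{1/2}$, and the law of a random variable $L$ is determined by the quantiles of $L$ and $-L$ at levels above $1/2$. Hence $X$ has profile $\Sigma$ if and only if $\ip{w}{X}\eqd\varepsilon\ip{\Sigma_Uw}{w}^{1/2}$ for all $w$. By the Cram\'er--Wold theorem this determines the law of $X$, and it is equivalent to the symmetry of $X$ together with $\ip{w}{X}^2\eqd\ip{\Sigma_Uw}{w}$ for all $w$. The Laplace transforms at $\lambda$ of the last two variables are the characteristic functions at $\sqrt{2\lambda}\,w$ of the two sides of \eqref{eq:id}.
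\end{proof}

For the profile $D_uQD_u$, relation \eqref{eq:id} becomes $NX\eqd D_UG$. The right-hand side is a Gaussian vector with comonotone random scales, a construction mentioned in the concluding section of \cite{MDR}. Our problem is to decide when an independent scalar Gaussian factor can be removed from it.

\subsection{Existence}
We start with a conditional form of the classical description of normal scale mixtures \cite{AM,Sch}.

\begin{lemma}\label{lem:fac}
Let $\Sigma$ be a profile and assume that $\Sigma_U^{1/2}Z\eqd TV$, where $T>0$ and $(T,V)$ has law $g(t^2,v)\,dt\,\varrho(dv)$ for a $\sigma$-finite measure $\varrho$ on $\R^d$. If $g(\cdot,v)$ is completely monotone for $\varrho$-almost all $v$, then $\Sigma$ is realizable.
\end{lemma}
\begin{proof}
Write $g(s,v)=\int e^{-sy}\mu_v(dy)$. The kernel $\mu_v$ is measurable in $v$ because its Laplace transform is. Integrating in $t$, we see that $\frac12\sqrt{\pi/y}\,\mu_v(dy)\varrho(dv)$ is the law of a pair $(Y,V')$ with $Y>0$. Given $Y=y$, the variable $|N|/\sqrt{2Y}$ has density $2\sqrt{y/\pi}\,e^{-t^2y}$. Hence $(|N|/\sqrt{2Y},V')\eqd(T,V)$, and $X=\varepsilon V'/\sqrt{2Y}$ satisfies \eqref{eq:id}.
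\end{proof}

Given a profile and $x\neq0$, let us define
\begin{gather*}
q_x(u)=\ip{\Sigma_u^{-1}x}{x},\qquad W(u)=\int_0^u(\det\Sigma_r)^{-1/2}\,dr,\qquad
H_x(q)=\int_0^1 1_{\{q_x(u)\leq q\}}\,dW(u),\\
\Psi_x(\lambda)=\lambda^m\int_0^1e^{-\lambda q_x(u)}\,dW(u)=\lambda^{m+1}\int_0^\infty e^{-\lambda q}H_x(q)\,dq.
\end{gather*}
For elliptical profiles, the next result is a description of the marginals of spherical laws (cf.\ \cite{Eat}). Condition (c) is a multiple monotonicity condition of the kind studied in \cite{Wil}.

\begin{thm}\label{thm:crit}
For a profile $\Sigma$ the following are equivalent:
\begin{itemize}
\item[(a)] $\Sigma$ is realizable;
\item[(b)] $\Psi_\theta$ is completely monotone for almost every unit vector $\theta$;
\item[(c)] for almost every unit vector $\theta$ there is a measure $\mu_\theta$ on $[0,\infty[$ such that
\[
H_\theta(q)=\frac1{\Gamma(m+1)}\int(q-t)_+^m\,\mu_\theta(dt),\qquad q>0.
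\]
\end{itemize}
If the corresponding law has a density $p$, then, for almost every $\theta$,
\begin{equation}\label{eq:dens}
\mu_\theta(dt)=\pi^mt^{-m-1}p(t^{-1/2}\theta)\,dt.
\end{equation}
\end{thm}
\begin{proof}
The density of $\Sigma_U^{1/2}Z$ at $y$ is $(2\pi)^{-d/2}\int e^{-q_y/2}\,dW$. The norm $r$ and the direction $\theta$ of this vector therefore have joint density
\begin{equation}\label{eq:polar}
2^{-1/2}\pi^{-d/2}\,\Psi_\theta(r^2/2).
\end{equation}
In particular, for almost every $\theta$ the Laplace transform $\lambda^{-m}\Psi_\theta(\lambda)$ is finite almost everywhere, hence finite and continuous on $]0,\infty[$. Lemma \ref{lem:fac} shows that (b) implies (a).

If (a) holds, \eqref{eq:polar} is the density of $(|N|\,|X|,X/|X|)$. Conditionally on $X/|X|=\theta$, the first component has density
\[
\sqrt{2/\pi}\;\E\Big[\,|X|^{-1}e^{-r^2/(2|X|^2)}\ \Big|\ X/|X|=\theta\Big],
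\]
which is a Laplace transform evaluated at $r^2/2$. This gives (b). If $X$ has density $p$, the substitution $t=|X|^{-2}$ shows that $\Psi_\theta$ is the Laplace transform of the right-hand side of \eqref{eq:dens}.

Finally, the right-hand side in (c) has Laplace transform $\lambda^{-m-1}\int e^{-\lambda t}\mu_\theta(dt)$, and it is continuous when this transform is finite. As $H_\theta$ is monotone, the identity in (c) holds if and only if $\Psi_\theta$ is the Laplace transform of $\mu_\theta$.
\end{proof}

\begin{rmk}\label{rmk:three}
Suppose that each $q_x$ is an increasing bijection of $]0,1[$ onto $]0,\infty[$, so that $H_x=W\circ q_x^\leftarrow$. For $d=3$ we have $m=1$, and (c) says that $H_\theta$ is convex. Such a profile is thus realizable if and only if every $q_x$ is a concave function of $W$.
\end{rmk}

Most of our examples come from the following construction.

\begin{thm}\label{thm:bern}
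Let $M(s)$, $s>0$, be positive definite matrices such that $s\mapsto\ip{M(s)x}{x}$ is a Bernstein function for every $x$. Let $S>0$ be a random variable with density
\[
s^{-1/2}\,\omega(s)\,(\det M(s))^{-1/2},
\]
where $\omega$ is completely monotone, and define $s_u$ by $\P(S>s_u)=u$. Then $\Sigma_u=s_uM(s_u)^{-1}$ is a realizable profile.
\end{thm}
\begin{proof}
Bernstein functions are concave and nonnegative, so $M(s)/s$ is non-increasing. Since $S$ has a positive density, $s_u$ is continuous and decreasing, and $\Sigma$ is a profile. Take $S=s_U$, $T=S^{1/2}$ and $V=M(S)^{-1/2}Z$, so that $TV=\Sigma_U^{1/2}Z$. In the joint density of $(T,V)$ the determinants cancel, leaving
\[
2(2\pi)^{-d/2}\,\omega(t^2)\exp\big(-\tfrac12\ip{M(t^2)v}{v}\big).
\]
This is a completely monotone function of $t^2$, and Lemma \ref{lem:fac} applies.
\end{proof}

\subsection{Tail dependence and estimation}
When the formula is exact, the risk factors have joint extremes, even if $Q=I$.

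\begin{prop}\label{prop:td}
Assume that \eqref{eq:sqrt} is exact and that the marginals have tail indices $\alpha_1,\ldots,\alpha_d$. Then
\[
\liminf_{u\to0}\frac1u\,\P\big(X_i>v_i(u)\ \text{for all } i\big)>0.
\]
\end{prop}
\begin{proof}
Set $Y_u=\min_iX_i/v_i(u)$, $a=\max_i\alpha_i$ and $c=\P(\min_iG_i>1)>0$, and fix $t>1$. By regular variation, for small $u$ the inequality $U\leq t^{-a}u/2$ implies $v_i(U)>tv_i(u)$ for all $i$. Since $|N|X\eqd D_UG$, we get
\[
\frac c2\,t^{-a}u\leq\P(|N|Y_u>t)\leq\P(Y_u>1)+\P\big(|N|1_{\{|N|>t\}}|X_1|>tv_1(u)\big).
\]
By Breiman's lemma \cite{Bre}, $\P(\zeta|X_1|>x)\sim\E\zeta^{\alpha_1}\,\P(|X_1|>x)$ as $x\to\infty$ for any independent $\zeta\geq0$ with moments of all orders. The last term above is thus asymptotic to $u\,t^{-\alpha_1}\E[|N|^{\alpha_1}1_{\{|N|>t\}}]$. This is smaller than $ct^{-a}u/4$ if $t$ is chosen large enough.
\end{proof}

\begin{rmk}
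(i) For a quantile-elliptical law, VaR is a norm in $w$, hence subadditive, at every level above $1/2$. If the profile is continuous, the region of halfspace depth at least $u/2$ is the ellipsoid $\{x:q_x(u)\leq1\}$. When the tail indices differ, these ellipsoids are not all homothetic.

(ii) If \eqref{eq:sqrt} is exact, \eqref{eq:id} gives $\E\sgn(X_iX_j)=\E\sgn(G_iG_j)=\frac2\pi\arcsin Q_{ij}$. Given independent samples $X(1),\ldots,X(n)$, the estimator
$\hat Q_{ij}=\sin\big(\frac{\pi}{2n}\sum_t\sgn(X_i(t)X_j(t))\big)$
is therefore consistent and asymptotically normal, whatever the marginals.
\end{rmk}

\section{Constraints on the tail indices}\label{sec:nec}
\subsection{High confidence levels}
We say that \eqref{eq:sqrt} is \emph{asymptotically exact} if the ratio of its two sides tends to one as $\beta\to1$, uniformly in $w\neq0$. This holds in particular if \eqref{eq:sqrt} is true for all $w$ at all levels above some $\beta_0<1$. Uniformity matters here, because in a fixed portfolio only the heaviest tails survive in the limit.

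We need a Cram\'er--Wold theorem for measures with infinite mass near the origin. Results of this type for a common tail index require care at integer values (see \cite{BDM,BL}). With unequal indices no exception is needed. Let $O=\{x\in\R^d:x_1x_2\cdots x_d\neq0\}$.

\begin{lemma}\label{lem:cw}
Let $\mu$ and $\gamma$ be symmetric measures on $\R^d\setminus\{0\}$ that agree on all sets $\{|\ip{w}{x}|>t\}$, $t>0$. Assume that $\mu(|x_i|>t)\leq Ct^{-\alpha_i}$ for all $t>0$ and all $i$, where the numbers $\alpha_i>0$ are not all equal. Then $\mu=\gamma$ on $O$.
\end{lemma}
\begin{proof}
Fix an integer $n\geq\max_i\alpha_i$, so that $\min(1,|x|^{n+1})$ is integrable for $\mu+\gamma$. Write $P(z)=\prod_{k=0}^n(z-2^k)=\sum_jc_jz^j$ and set $\phi(s)=\sum_jc_j\cos(2^js)$. The $k$-th Taylor coefficient of $\phi$ is a multiple of $P(2^k)$, hence $|\phi(s)|\leq C'\min(1,|s|^{n+1})$. As $\phi$ is even, the hypothesis gives
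\[
\int\phi(\ip{w}{x})\,(\mu-\gamma)(dx)=0\qquad\forall w\in\R^d.
\]
Let $f\in C_c^\infty(O)$ be even, and put $a_l=\int f(2^lx)\,(\mu-\gamma)(dx)$ for $l\in\mathbb{Z}$. Integrating the last display against the Fourier transform of $f(2^l\,\cdot)$ and using Fubini's theorem, we obtain $\sum_jc_ja_{l+j}=0$ for all $l$. Therefore $a_l=\sum_{k=0}^nA_k2^{kl}$ for some constants $A_k$.

Since the support of $f$ stays away from every coordinate hyperplane, we also have $|a_l|\leq C''2^{\alpha_il}$ for all $l$ and all $i$. Suppose that the $A_k$ do not all vanish, and let $k_-\leq k_+$ be the least and the greatest $k$ with $A_k\neq0$. Letting $l\to+\infty$ gives $k_+\leq\min_i\alpha_i$, and letting $l\to-\infty$ gives $k_-\geq\max_i\alpha_i$. This is impossible, so $a_0=0$. The claim follows by the symmetry of $\mu$ and $\gamma$.
\end{proof}

\begin{thm}\label{thm:nec}
Assume that the marginals of $X$ have tail indices $\alpha_1,\ldots,\alpha_d$ and that \eqref{eq:sqrt} is asymptotically exact. Then $BQ+QB\geq0$, the function
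\[
\Psi^\infty_x(\lambda)=\lambda^m\int_0^\infty\exp\big(-\lambda\ip{Q^{-1}\tau^Bx}{\tau^Bx}\big)\,\tau^{b_0-1}\,d\tau
\]
is completely monotone for every $x\neq0$, and \eqref{eq:budget} holds.
\end{thm}
\begin{proof}
Fix $w\neq0$ and $\tau>0$. As $u\to0$ we have $D_{\tau u}D_u^{-1}\to\tau^{-B}$, hence
\[
\VaR_{1-\tau u/2}\big(\pm\ip{w}{D_u^{-1}X}\big)\to h_w(\tau):=\ip{Q\tau^{-B}w}{\tau^{-B}w}^{1/2}.
\]
Thus $h_w$ is non-increasing, and differentiation at $\tau=1$ gives $BQ+QB\geq0$. Being analytic, with limits $\infty$ and $0$ at the endpoints, $h_w$ is a decreasing bijection of $]0,\infty[$. It follows that the measures $\Lambda_u=u^{-1}\P(D_u^{-1}X\in\cdot\,)$ satisfy
\[
\Lambda_u(|\ip{w}{x}|>t)\to h_w^\leftarrow(t),\qquad t>0.
\]
For the coordinate vector $w=e_i$ the limit is $t^{-\alpha_i}$. Along any sequence $u\to0$, these measures are therefore bounded and tight outside each neighborhood of the origin. A subsequence converges to a measure $\Lambda$ on $\R^d\setminus\{0\}$, and $\Lambda(|\ip{w}{x}|>t)=h_w^\leftarrow(t)$ for all $w\neq0$ and $t>0$, by the continuity of $h_w^\leftarrow$.

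Consider the symmetric measures
\[
\mu(A)=\E\,\Lambda(\{x:Nx\in A\}),\qquad\gamma(A)=\int_0^\infty\P(\tau^{-B}G\in A)\,d\tau.
\]
Both give the set $\{|\ip{w}{x}|>t\}$ the mass $\int_0^\infty\P(|N|h_w(\tau)>t)\,d\tau$, which equals $t^{-\alpha_i}\E|N|^{\alpha_i}$ for $w=e_i$.

If all indices are equal to $\alpha$, then $\Psi_x^\infty(\lambda)$ is a multiple of $\lambda^{-(\alpha+1)/2}$ and there is nothing more to prove. Otherwise $\mu=\gamma$ on $O$, by Lemma \ref{lem:cw}. The measure $\gamma$ has a density $k$, which is continuous on $\R^d\setminus\{0\}$ by dominated convergence, and $\lambda^mk(\sqrt\lambda\,x)$ is a constant multiple of $\Psi^\infty_x(\lambda/2)$. For $0\leq f\in C_c(O)$,
\[
\lambda^m\int f(x)k(\sqrt\lambda\,x)\,dx=\lambda^{-1/2}\int f(y/\sqrt\lambda)\,\mu(dy)
=\frac1{\sqrt{2\pi}}\int\!\!\int_\R f(rx)\,e^{-\lambda r^2/2}\,dr\,\Lambda(dx),
\]
and this is completely monotone in $\lambda$. Since $O$ is dense, we may let $f$ concentrate at any given $x\neq0$. Hence $\Psi_x^\infty$ is completely monotone. In particular $\Psi^\infty_{e_i}(\lambda)$, which is a positive multiple of $\lambda^{m-b_0/(2b_i)}$, is non-increasing. This means that $(d-1)b_i\leq b_0$.
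\end{proof}

\subsection{Correlations depending on the level}
If the formula is to hold at all levels, the constraint cannot be avoided by letting $Q$ depend on $\beta$.

\begin{prop}
If the marginals of a quantile-elliptical vector have tail indices $\alpha_1,\ldots,\alpha_d$, then \eqref{eq:budget} holds.
\end{prop}
\begin{proof}
Let $q_0=\frac12\min_{|\theta|=1}q_\theta(1/2)$, so that $H_\theta(q_0)\leq W(1/2)$. By Theorem \ref{thm:crit}(c), $H_\theta(q)/q^m$ is non-decreasing for almost every $\theta$. For such $\theta$ and $u\leq1/2$ we have
\[
W(u)\leq W(1/2)\,\big(q_\theta(u)/q_0\big)^m.
\]
Indeed, this is trivial if $q_\theta(u)>q_0$, and otherwise it follows from $W(u)\leq H_\theta(q_\theta(u))$. By continuity it holds for all unit vectors $\theta$. Choosing an eigenvector for the largest eigenvalue of $\Sigma_u$, which is at least $v_i(u)^2$, we get $W(u)\leq Cv_i(u)^{-(d-1)}$. On the other hand, Hadamard's inequality gives $W(u)\geq\frac u2\prod_jv_j(u/2)^{-1}$. Comparing the indices of regular variation yields $(d-1)b_i\leq b_0$.
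\end{proof}

\section{Risk factors with Student's $t$ marginals}\label{sec:t}
If $T$ has the $t$ distribution with $\nu>0$ degrees of freedom, it has tail index $\nu$, and
\begin{equation}\label{eq:J}
J_\nu(s):=\P(T^2/\nu>s)=c_\nu\int_s^\infty t^{-1/2}(1+t)^{-(\nu+1)/2}\,dt
\end{equation}
for a constant $c_\nu>0$. The following lemma describes the map that transforms one $t$ law into another. It is proved in Appendix \ref{app:conf}.

\begin{lemma}\label{lem:t}
Let $0<\nu\leq\nu'$ and $\sigma=J_{\nu'}^\leftarrow\circ J_\nu$. There are $C>0$ and a measurable function $\xi$, with $0\leq\xi\leq1-\nu/\nu'$, such that
\begin{equation}\label{eq:exp}
\frac{s}{\sigma(s)}=C\exp\int_1^\infty\Big(\frac1t-\frac1{s+t}\Big)\xi(t)\,dt,\qquad s>0.
\end{equation}
Moreover, $s/\sigma(s)$ is a Bernstein function.
\end{lemma}

We can now prove our main result.

\begin{thm}\label{thm:t}
Let $0<\nu_1\leq\cdots\leq\nu_d$, and let $Q$ be a correlation matrix with $Q_{ij}=0$ whenever $\nu_i\neq\nu_j$. Consider the laws on $\R^d$ whose $j$-th marginal is a $t$ distribution with $\nu_j$ degrees of freedom, for every $j$. The following are equivalent:
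\begin{itemize}
\item[(a)] the square-root formula is exact for one of these laws;
\item[(b)] it is asymptotically exact for one of these laws;
\item[(c)] $\sum_{j=1}^d(1-\nu_1/\nu_j)\leq1+\nu_1$.
\end{itemize}
The law in (a) is unique.
\end{thm}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem \ref{thm:nec}. Uniqueness follows from Lemma \ref{lem:id}.

Assume (c). Put $\sigma_j=J_{\nu_j}^\leftarrow\circ J_{\nu_1}$ and $M_j(s)=s/\sigma_j(s)$, let $\xi_j$ be the corresponding function in \eqref{eq:exp}, and define
\[
M(s)_{ij}=(Q^{-1})_{ij}\sqrt{M_i(s)M_j(s)}.
\]
The matrix $Q^{-1}$ is block diagonal, and the functions $M_j$ coincide within each block. Hence $\ip{M(s)x}{x}$ is a nonnegative combination of the Bernstein functions $M_j$.

Let $S$ have survival function $J_{\nu_1}$. Its density has the form required in Theorem \ref{thm:bern}, with $\omega(s)$ proportional to $(1+s)^{-(\nu_1+1)/2}\prod_jM_j(s)^{1/2}$. Since $\log(1+s)=\int_1^\infty\big(\frac1t-\frac1{s+t}\big)dt$, we have
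\[
\omega(s)=C\exp\Big(-\frac12\int_1^\infty\Big(\frac1t-\frac1{s+t}\Big)\Big(1+\nu_1-\sum_{j=1}^d\xi_j(t)\Big)\,dt\Big).
\]
By Lemma \ref{lem:t} and (c), the second factor in the integrand is nonnegative. The integral is thus a Bernstein function of $s$, and $\omega$ is completely monotone.

By Theorem \ref{thm:bern}, the profile with entries $Q_{ij}\sqrt{\sigma_i(s_u)\sigma_j(s_u)}$ is realized by some $X$. As $\sigma_j(s_u)=J_{\nu_j}^\leftarrow(u)$, the variable $\sqrt{\nu_j}X_j$ has the $t$ distribution with $\nu_j$ degrees of freedom. Exactness of \eqref{eq:sqrt} is preserved when the coordinates are multiplied by positive constants, and (a) follows.
\end{proof}

\begin{rmk}
Condition (c) always holds if $d\leq\nu_1+2$, in particular if $d=2$. For eight risk factors, the size of the portfolios in \cite{MDR}, it holds whenever all degrees of freedom lie in $[3,7]$. Any number of factors with the smallest index may be added without affecting it.
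\end{rmk}

\section{Correlated risk factors}\label{sec:corr}
\subsection{Description of the model}
We now allow correlation between factors with different tail indices. Let $\alpha_1,\ldots,\alpha_d$ satisfy \eqref{eq:budget}. Then we can choose $\nu$ with
\[
(d-1)/b_0\leq\nu\leq\alpha_{\min},
\]
and the numbers $\eta_i:=1-\nu b_i$ satisfy $0\leq\eta_i<1$ and $\sum_i\eta_i\leq1+\nu$. Let $S$ have survival function $J_\nu$, and prescribe the marginals
\begin{equation}\label{eq:marg}
X_i\eqd\varepsilon\,S^{1/2}(1+S)^{-\eta_i/2}.
\end{equation}
These are increasing functions of a $t$-distributed variable, and $X_i$ has tail index $\nu/(1-\eta_i)=\alpha_i$. With $s_u=J_\nu^\leftarrow(u)$ we have $D_uQD_u=s_uM(s_u)^{-1}$, where
\begin{equation}\label{eq:M}
M(s)_{ij}=(Q^{-1})_{ij}(1+s)^{\kappa_{ij}},\qquad\kappa_{ij}=\frac{\eta_i+\eta_j}2.
\end{equation}

\begin{thm}\label{thm:expl}
In the above setting, let $K=\diag\big(\cot\frac{\pi\nu}{2\alpha_i}\big)$. If $KQ+QK\geq0$, there is a law with marginals \eqref{eq:marg} for which \eqref{eq:sqrt} is exact.
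\end{thm}
\begin{proof}
For $0\leq\kappa<1$ one has
\[
(1+s)^\kappa=1+\frac{\sin\pi\kappa}{\pi}\int_0^\infty\Big(\frac1{1+t}-\frac1{1+t+s}\Big)t^\kappa\,dt.
\]
Since $t^{\kappa_{ij}}=t^{\eta_i/2}t^{\eta_j/2}$, all functions $\ip{M(s)x}{x}$ are Bernstein functions as soon as the matrix with entries $(Q^{-1})_{ij}\sin\pi\kappa_{ij}$ is positive semidefinite. Now $K_{ii}=\tan(\pi\eta_i/2)$, so this matrix equals $CQ^{-1}(KQ+QK)Q^{-1}C$, with $C=\diag(\cos(\pi\eta_i/2))$. Theorem \ref{thm:bern} then applies, with $\omega(s)$ proportional to the completely monotone function $(1+s)^{-(1+\nu-\sum_i\eta_i)/2}$.
\end{proof}

\begin{rmk}
The necessary condition $BQ+QB\geq0$ is equivalent to $B^{-1}Q+QB^{-1}\geq0$, which is the hypothesis of Theorem \ref{thm:expl} with $\cot x$ replaced by $1/x$. The two can be very close. For $d=2$ and tail indices $3$ and $6$, the choice $\nu=2/3$ covers $|Q_{12}|\leq0.937$, while no law exists for $|Q_{12}|\geq0.943$. For four factors of index $3$ and four of index $4$, the choice $\nu=2.1$ covers every $Q$ whose canonical correlations between the two groups are at most $0.957$.
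\end{rmk}

\subsection{Three risk factors}
In dimension three the gap can be closed.

\begin{thm}\label{thm:three}
Let $d=3$. There is a law with marginal tail indices $\alpha_1,\alpha_2,\alpha_3$ for which \eqref{eq:sqrt} is exact if and only if
\begin{equation}\label{eq:lmi}
\Big[(Q^{-1})_{ij}\,(b_i+b_j)(b_0-b_i-b_j)\Big]_{i,j=1}^3\geq0.
\end{equation}
The same is true with ``asymptotically exact'' in place of ``exact''.
\end{thm}
\begin{proof}
Assume asymptotic exactness, fix $x\neq0$, and substitute $y=\tau^{b_0}$ in Theorem \ref{thm:nec}. Then $\lambda\int_0^\infty e^{-\lambda q(y)}\,dy$ is completely monotone, where
\[
q(y)=\sum_{i,j}(Q^{-1})_{ij}\,x_ix_j\,y^{(b_i+b_j)/b_0}.
\]
Since $BQ+QB\geq0$, the analytic function $q$ is an increasing bijection of $]0,\infty[$. As in the last step of the proof of Theorem \ref{thm:crit}, $q^\leftarrow$ is convex. Hence $q''(1)\leq0$ for every $x$, which is \eqref{eq:lmi}.

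Conversely, assume \eqref{eq:lmi}. Its diagonal entries give \eqref{eq:budget}. Take the marginals \eqref{eq:marg} with $\nu=2/b_0$, so that $\kappa_{ij}=1-(b_i+b_j)/b_0$ and $\sum_i\eta_i=1+\nu$. Differentiating \eqref{eq:M} twice, we see that \eqref{eq:lmi} implies $M''(s)\leq0$. In terms of $y=1/s_u$, the function $q_x=y\ip{M(1/y)x}{x}$ is therefore concave. It tends to $0$ as $y\to0$ and to $\infty$ as $y\to\infty$, so it is increasing. Moreover, $dW$ is proportional to
\[
s^{-3/2}(1+s)^{\sum_i\eta_i/2}\cdot s^{-1/2}(1+s)^{-(1+\nu)/2}\,|ds|=s^{-2}\,|ds|=dy.
\]
Thus $q_x$ is a concave function of $W$, and Remark \ref{rmk:three} applies.
\end{proof}

\subsection{Stable and $t$ marginals}
For an arbitrary correlation matrix, the marginals used in \cite{MDR} can be prescribed exactly, provided that their indices are close. The proof is in Appendix \ref{app:loc}.

\begin{thm}\label{thm:loc}
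Let $(F_a)_{a\in I}$ be either the family of $t$ distributions, with $I=\,]0,\infty[$, or that of symmetric stable distributions, with $I=\,]1,2[$. For every correlation matrix $Q$ and every $a_0\in I$ there is $\delta>0$ with the following property: if $|a_i-a_0|<\delta$ for all $i$, then \eqref{eq:sqrt} is exact for some law with marginals $F_{a_1},\ldots,F_{a_d}$.
\end{thm}

\section{Concluding remarks}
Different tail indices, tail dependence, and a closed-form subadditive VaR for all linear portfolios can be had in a single model. Exactness of the square-root formula does not require ellipticity, but it does require \eqref{eq:budget}, which becomes restrictive in high dimension. If a fixed positive proportion of the factors have tail index at least $\alpha_{\min}+c$, with $\alpha_{\min}$ and $c>0$ fixed, then for large $d$ no dependence structure makes the formula even asymptotically exact.

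Some questions remain open. For general $Q$ and $d\neq3$, our explicit necessary and sufficient conditions do not coincide. For stable marginals, and for $t$ marginals with general $Q$, we have the criterion of Theorem \ref{thm:crit} and the local result of Theorem \ref{thm:loc}, but no explicit range of indices. We have not considered skewed marginals, nonlinear portfolios, or the fit of these laws to data.

\appendix

\section{A conformal map associated with the $t$ distribution}\label{app:conf}
Let $\HH$ be the open upper half-plane. With principal branches, \eqref{eq:J} defines a holomorphic function $J_\nu$ on $\HH$, which is continuous on $\overline\HH\setminus\{-1\}$. Set
\[
\Omega_\nu=\big\{x+i\vartheta:\ 0<\vartheta<\pi\nu/2,\ \text{ and } x>\log\cos\vartheta\text{ if }\vartheta<\pi/2\big\}.
\]
These domains increase with $\nu$. The next lemma is a variant of the classical Schwarz--Christoffel mapping onto a triangle.

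\begin{lemma}\label{lem:conf}
The function $L_\nu=-\log J_\nu$ maps $\HH$ conformally onto $\Omega_\nu$ and extends to a homeomorphism of the closures, where the unbounded ends of $\Omega_\nu$ count as boundary points. It maps $]0,\infty[$ onto itself, the interval $]-1,0[$ onto the curve $\{\log\cos\vartheta+i\vartheta:0<\vartheta<\frac\pi2\min(\nu,1)\}$, and $]-\infty,-1[$ onto the upper side of $\Omega_\nu$, on which $\vartheta=\pi\nu/2$.
\end{lemma}
\begin{proof}
On $[0,\infty[$ the function $J_\nu$ decreases from $1$ to $0$. On the negative axis its boundary values are
\begin{align*}
J_\nu(-x)&=1-ic_\nu\int_0^xr^{-1/2}(1-r)^{-(\nu+1)/2}\,dr, && 0<x<1,\\
J_\nu(-x)&=e^{-i\pi\nu/2}c_\nu\int_x^\infty r^{-1/2}(r-1)^{-(\nu+1)/2}\,dr, && x>1.
\end{align*}
At infinity, $J_\nu(z)\sim(2c_\nu/\nu)z^{-\nu/2}$. If $\nu<1$, then $J_\nu$ is continuous at $-1$ and both formulas hold there. Otherwise, as $z\to-1$ in $\overline\HH$,
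\[
J_1(z)\sim-ic_1\log\frac1{|1+z|},\qquad J_\nu(z)\sim-\frac{2ic_\nu}{\nu-1}(1+z)^{-(\nu-1)/2}\quad(\nu>1).
\]
Follow the argument of $J_\nu$ along the real axis from right to left, passing above $-1$ on a small half-circle. It is zero on $[0,\infty[$, it decreases to $-\frac\pi2\min(\nu,1)$ along $]-1,0[$, and it equals $-\pi\nu/2$ on $]-\infty,-1[$. Along a large half-circle it returns to zero. By the argument principle $J_\nu$ has no zeros in $\HH$.

Thus $L_\nu$ is well defined, and the formulas above show that it maps the three intervals bijectively as stated. The harmonic function $\im L_\nu$ is bounded, so it lies between $0$ and $\pi\nu/2$ by the maximum principle. The map $\chi(\zeta)=(1+e^{-\zeta/\nu})^{-1}$ is a homeomorphism of the strip $0\leq\im\zeta\leq\pi\nu/2$, with its two ends added, onto a compact set. Hence $\chi\circ L_\nu$ is holomorphic in $\HH$, continuous on $\overline\HH\cup\{\infty\}$, and injective on the boundary. By the Darboux--Picard theorem, such a function maps $\HH$ conformally onto the interior of the image of the boundary. This interior is $\chi(\Omega_\nu)$, and the lemma follows.
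\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:t}]
We may assume $\nu<\nu'$. Since $\Omega_\nu\subset\Omega_{\nu'}$, the function $\sigma=L_{\nu'}^\leftarrow\circ L_\nu$ maps $\HH$ holomorphically into itself. By Lemma \ref{lem:conf} it is continuous up to $\R\setminus\{-1\}$, it maps each of $]0,\infty[$ and $]-1,0[$ into itself, and for $t>1$ we have $\sigma(-t)\in\HH$ and $\im L_{\nu'}(\sigma(-t))=\pi\nu/2$.

The bounded harmonic function $\frac{\nu'}2\arg z-\im L_{\nu'}(z)$ has nonnegative boundary values on $\R\setminus\{-1,0\}$, so it is nonnegative in $\HH$. Evaluating it at $\sigma(-t)$ gives
\[
\pi\nu/\nu'\leq\arg\sigma(-t)\leq\pi,\qquad t>1.
\]
Therefore $\xi(t):=1-\pi^{-1}\arg\sigma(-t)$ lies between $0$ and $1-\nu/\nu'$. The bounded harmonic function $\arg z-\arg\sigma(z)$ has boundary value $\pi\xi(t)$ at $-t<-1$, and zero on $]-1,\infty[\,\setminus\{0\}$. By Poisson's formula,
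\[
\im\log\frac z{\sigma(z)}=\im\int_1^\infty\Big(\frac1t-\frac1{z+t}\Big)\xi(t)\,dt,\qquad z\in\HH.
\]
The two holomorphic functions differ by a real constant, which proves \eqref{eq:exp}. Finally, $z/\sigma(z)$ is positive on $]0,\infty[$, has a finite limit at zero, and has nonnegative imaginary part in $\HH$. Every such function is a (complete) Bernstein function \cite[Theorem 6.2]{SSV}.
\end{proof}

\section{Perturbations of elliptical laws}\label{app:loc}
We prove Theorem \ref{thm:loc}. Exactness of \eqref{eq:sqrt} passes to subvectors. After adding a coordinate if necessary, we may thus assume that $d=2m+1$ with $m$ an integer. Write $a=(a_1,\ldots,a_d)$, $a^*=(a_0,\ldots,a_0)$ and $\Sigma_u=D_uQD_u$. We shall show, for $a$ near $a^*$ and every $x\neq0$, that $q_x'>0$ and
\begin{equation}\label{eq:goal}
H_x^{(m+1)}>0\ \text{ on }]0,\infty[,\qquad H_x^{(k)}(0+)=0\quad(0\leq k\leq m).
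\end{equation}
Then $\Sigma$ is a profile, and Taylor's formula gives condition (c) of Theorem \ref{thm:crit}.

For $a=a^*$ the profile is realized by a multivariate $t$ law or by a sub-Gaussian stable law. Both are variance mixtures of $N(0,Q)$, so the density $p$ is continuous off the origin and bounded away from zero on bounded sets. By \eqref{eq:dens}, continuity and scaling,
\begin{equation}\label{eq:ell}
q^{m+1}H_x^{(m+1)}(q)=\pi^mp(q^{-1/2}x)>0\qquad\text{for }a=a^*.
\end{equation}
We show that positivity persists by compactifying both ends of the range of $u$.

\medskip\noindent\emph{Central levels.}
Let $|x|=1$ and $z=(1-u)^2$. The function $F_{a_i}(t)-1/2$ is odd in $t$, jointly analytic in $(a_i,t)$ near $t=0$, and has positive derivative in $t$. Hence $v_i(u)/(1-u)$ is a smooth positive function of $(z,a_i)$ up to $z=0$, and $1/(zq_x)$ is a smooth positive function of $(z,x,a)$. There is thus $u_1<1$ such that $y=1/q_x$ has positive derivative in $z$ for $u\in[u_1,1]$, all unit $x$, and $a$ in a compact neighborhood of $a^*$. In particular $q_x'>0$ on $[u_1,1[$.

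In this range $dW$ equals $z^{-m-1}\,dz$ times a smooth function, so we can write $dW=-y^{-m-1}\psi(y)\,dy$, with $\psi$ smooth in $(y,x,a)$ up to $y=0$. In other words $H_x'(q)=q^{m-1}\psi(1/q)$. The elementary identity
\[
\frac{d^m}{dq^m}\big(q^{m-1}\psi(1/q)\big)=(-1)^mq^{-m-1}\psi^{(m)}(1/q)
\]
shows that $q^{m+1}H_x^{(m+1)}(q)$, evaluated at $q=q_x(u)$, is continuous in $(u,x,a)$ up to $u=1$. For $a=a^*$ it is bounded away from zero, by \eqref{eq:ell}. By compactness it is positive on $[u_1,1]$ for $a$ near $a^*$.

\medskip\noindent\emph{High levels.}
For both families, the density $f_\alpha$ of $F_\alpha$ satisfies, for each $k\geq0$ and locally uniformly in $\alpha\in I$,
\[
f_\alpha^{(k)}(t)\sim C_\alpha\frac{d^k}{dt^k}t^{-\alpha-1}\qquad(t\to\infty),
\]
with $C_\alpha$ positive and continuous. For $t$ laws this is immediate. For stable laws, rotate the contour in $f_\alpha^{(k)}(t)=\pi^{-1}\mathrm{Re}\int_0^\infty(i\zeta)^ke^{it\zeta-\zeta^\alpha}d\zeta$ to the ray $\arg\zeta=\pi/4$, on which $|e^{-\zeta^\alpha}-1+\zeta^\alpha|\leq|\zeta|^{2\alpha}/2$. This gives $C_\alpha=\pi^{-1}\Gamma(\alpha+1)\sin(\pi\alpha/2)$, with an error $O(t^{-2\alpha-k-1})$.

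Let $\DD=u\,d/du$. By the formulas for the derivatives of an inverse function, each $\DD^l\log v_i$, $l\geq1$, extends continuously to $(u,a_i)\in[0,1[\,\times I$. At $u=0$ it equals $-1/a_i$ if $l=1$, and zero otherwise.

The vector $\theta=q_x^{-1/2}D_u^{-1}x$ lies on the compact set $\{\ip{Q^{-1}\theta}{\theta}=1\}$. With $\rho=\DD\log q_x$ we have
\begin{gather*}
\rho=-2\sum_{i,j}(Q^{-1})_{ij}\theta_i\theta_j\,\DD\log v_i,\qquad
\DD\theta_i=-\Big(\DD\log v_i+\frac\rho2\Big)\theta_i,\\
\DD\log(\DD W)=1-\sum_i\DD\log v_i.
\end{gather*}
For $a=a^*$ we have $\rho=-2\DD\log v_1>0$ on $[0,u_1]$. By compactness, $\rho$ is bounded away from zero there, uniformly in $\theta$, for $a$ near $a^*$. Since $q\,d/dq=\rho^{-1}\DD$, induction on $k\geq1$ gives
\begin{equation}\label{eq:R}
q^kH_x^{(k)}(q)=R_k\,\DD W(u)\qquad\text{at }q=q_x(u),
\end{equation}
where $R_k$ is a fixed polynomial in $\theta$, $1/\rho$ and the $\DD^l\log v_i$, $1\leq l\leq k$. Thus $R_k$ is continuous in $(u,\theta,a)$ up to $u=0$.

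Let $a=a^*$. For $u>0$ we have $R_{m+1}>0$ by \eqref{eq:ell}. At $u=0$, $R_{m+1}$ takes the value it has for the exact powers $v_i=u^{-1/a_0}$. For these, $H_x(q)$ is a positive multiple of $q^{(a_0+d)/2}$, and $(a_0+d)/2>m$, so this value is positive as well. By compactness, $R_{m+1}>0$ on $[0,u_1]$ for all $\theta$ and all $a$ near $a^*$. This proves the first part of \eqref{eq:goal}.

Finally, $H_x(0+)=W(0+)=0$. As $u\to0$ we have $\DD W(u)=O(u^{1+\sum_j1/a_j})$ and $q_x(u)\geq c\,u^{2/\min_ja_j}$ for some $c>0$. For $a$ near $a^*$ one has $1+\sum_j1/a_j>2m/\min_ja_j$. Hence \eqref{eq:R} gives $H_x^{(k)}(0+)=0$ for $1\leq k\leq m$, and the proof is complete. \qed

\begin{thebibliography}{99}

\bibitem{AM} D.~F. Andrews and C.~L. Mallows, \emph{Scale mixtures of normal distributions}, J. Roy. Statist. Soc. Ser. B \textbf{36} (1974), 99--102.

\bibitem{BDM} B.~Basrak, R.~A. Davis, and T.~Mikosch, \emph{A characterization of multivariate regular variation}, Ann. Appl. Probab. \textbf{12} (2002), 908--920.

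\bibitem{BL} J.~Boman and F.~Lindskog, \emph{Support theorems for the Radon transform and Cram\'er--Wold theorems}, J. Theoret. Probab. \textbf{22} (2009), 683--710.

\bibitem{Bre} L.~Breiman, \emph{On some limit theorems similar to the arc-sin law}, Theory Probab. Appl. \textbf{10} (1965), 323--331.

\bibitem{Chen} Y.~Chen, K.~C. Cheung, H.~K. Ling, Q.~Tang, and S.~C.~P. Yam, \emph{Asymptotic diversification of Value-at-Risk with heterogeneous tails}, arXiv:2611.41694, 2026.

\bibitem{Daul} S.~Daul, E.~De~Giorgi, F.~Lindskog, and A.~McNeil, \emph{The grouped $t$-copula with an application to credit risk}, Risk \textbf{16} (2003), 73--76.

\bibitem{Eat} M.~L. Eaton, \emph{On the projections of isotropic distributions}, Ann. Statist. \textbf{9} (1981), 391--400.

\bibitem{EMS} P.~Embrechts, A.~McNeil, and D.~Straumann, \emph{Correlation and dependence in risk management: properties and pitfalls}, in: Risk Management: Value at Risk and Beyond, Cambridge University Press, 2002, 176--223.

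\bibitem{Fil} D.~Filipovi\'c, \emph{Multi-level risk aggregation}, ASTIN Bull. \textbf{39} (2009), 565--575.

\bibitem{MDR} C.~Marinelli, S.~d'Addona, and S.~T. Rachev, \emph{Multivariate heavy-tailed models for Value-at-Risk estimation}, arXiv:1005.2862, 2010.

\bibitem{MFE} A.~J. McNeil, R.~Frey, and P.~Embrechts, \emph{Quantitative Risk Management}, revised ed., Princeton University Press, 2015.

\bibitem{NSW} S.~Nagy, C.~Sch\"utt, and E.~M. Werner, \emph{Halfspace depth and floating body}, Stat. Surv. \textbf{13} (2019), 52--118.

\bibitem{PS} D.~Pfeifer and D.~Strassburger, \emph{Solvency II: stability problems with the SCR aggregation formula}, Scand. Actuar. J. (2008), 61--77.

\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.

\bibitem{Sch} I.~J. Schoenberg, \emph{Metric spaces and completely monotone functions}, Ann. of Math. \textbf{39} (1938), 811--841.

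\bibitem{Wil} R.~E. Williamson, \emph{Multiply monotone functions and their Laplace transforms}, Duke Math. J. \textbf{23} (1956), 189--207.

\bibitem{Fund} \emph{The fundamental matrix: diversification, the square-root formula, and manifolds of constant risk}, preprint, arXiv:2612.13479, 2026.

\end{thebibliography}

\end{document}
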